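# A Short Proof of the Estimation Error Bound for DC-PU in Positive-Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive and Unlabeled (PU) learning trains a binary classifier without negative labels. The DC-PU risk estimator of Li et al. clips the estimated negative-class risk from below at a data-dependent floor, and their main theorem bounds the estimation error of its minimizer. Their proof bounds the probability of clipping, converts this into a bias bound, and symmetrizes the clipped estimator. We show that these three steps are unnecessary: a floor below the true risk can only move the estimate toward the truth. What remains is a textbook bound on three sample means. The resulting proof takes a few lines, improves one constant, and removes the exponential bias term. It also simplifies and strengthens the corresponding theorem for non-negative PU learning. Finally, we show that two conditions used tacitly in the original proof cannot be omitted from the theorem.

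## 1 Introduction

**P**ositive and **U**nlabeled (**PU**) learning seeks a binary classifier from a sample of positives and a sample of the whole population. The classification risk has an unbiased estimator in this setting, named uPU [1], whose negative-class part is a difference of two sample means. Since that difference can fall below zero, nnPU [2] clips it at zero. To balance the error rates of the two classes, Li et al. [3] raise the floor to a multiple of the positive-class empirical risk, obtaining DC-PU.

The main theorem of Li et al. [3, Theorem 3.3] is an estimation error bound for DC-PU. Following [2], its proof compares the clipped estimator with its own expectation. That expectation is biased and the estimator is not a sample mean, so both the bias and the fluctuation need special arguments.

In this paper, we ask whether **the expectation of the clipped estimator is needed at all**. It is not: on every sample, the clipped estimate can be compared directly with the true risk. Our contributions are as follows.

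- We prove the DC-PU bound from one scalar inequality and one application of McDiarmid's inequality to ordinary empirical processes. No result of [2] or [3] is used.
- We obtain a stronger conclusion, without the exponential term, for both DC-PU and nnPU.
- We make two implicit conditions of [3] explicit, and give a counterexample to the bound without each.

## 2 Preliminaries and Analysis

This section fixes the notation and states the bound to be proved.

### 2.1 Preliminaries of PU learning

**Problem setup** Let $p_p$ and $p_n$ be the class-conditional distributions, $\pi\in(0,1)$ the positive prior, and $p=\pi p_p+(1-\pi)p_n$. We observe independent i.i.d. samples $\mathcal D_p$ of size $n_p$ from $p_p$ and $\mathcal D_u$ of size $n_u$ from $p$. For a real-valued classifier $g$ and a loss $\ell$, write

$$R_p^\pm(g)=\mathbb E_{p_p}\ell(g(\mathbf x),\pm1),\qquad R_n^-(g)=\mathbb E_{p_n}\ell(g(\mathbf x),-1),\qquad R_u^-(g)=\mathbb E_{p}\ell(g(\mathbf x),-1).$$

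The corresponding sample means are $\widehat R_p^\pm$ and $\widehat R_u^-$.

**Risk estimators** Denote the negative-class part of the risk and its unbiased estimate by

$$N(g)=(1-\pi)R_n^-(g)=R_u^-(g)-\pi R_p^-(g),\qquad \widehat N(g)=\widehat R_u^-(g)-\pi\widehat R_p^-(g).$$

The risk and its DC-PU estimator are

$$R(g)=\pi R_p^+(g)+N(g),\qquad \widehat R_{\text{DC-PU}}(g)=\pi\widehat R_p^+(g)+\max\{\omega,\widehat N(g)\}. \tag{1}$$

The analysis in [3] takes $\omega=(1-\pi)\widehat R_p^+(g)$, while nnPU takes $\omega=0$.

**Assumptions** We work under the assumptions of [3]. The class $\mathcal G$ is closed under negation, and $\|g\|_\infty\le C_g$ for all $g\in\mathcal G$. On $[-C_g,C_g]$, each $\ell(\cdot,\pm1)$ is $L_\ell$-Lipschitz with values in $[0,C_\ell]$. There are constants $\alpha,\beta>0$ such that

$$R_n^-(g)\ge\alpha\quad\text{and}\quad \widehat R_p^+(g)\le\beta\qquad\text{for all }g\in\mathcal G.$$

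As usual, suprema are taken to be measurable and minimizers to exist. For $\mathbf x_i$ i.i.d. from $q$ and independent uniform signs $\sigma_i$, the Rademacher complexity is

$$\mathfrak R_{n,q}(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(\mathbf x_i).$$

We do not need the decay rate that [3] assumes for it.

### 2.2 Observations on the Existing Bound

Let $g^*$ and $\widehat g$ minimize $R$ and $\widehat R_{\text{DC-PU}}$ over $\mathcal G$. For $\delta\in(0,1)$, put $\pi'=\max\{\pi,1-\pi\}$ and

$$C'_\delta=C_\ell\sqrt{\frac{\ln(1/\delta)}2},\qquad \chi_{n_p,n_u}=\frac{2\pi}{\sqrt{n_p}}+\frac1{\sqrt{n_u}},\qquad \Delta=\exp\left(-\frac{2(1-\pi)^2(\alpha-\beta)^2/C_\ell^2}{\pi^2/n_p+1/n_u}\right).$$

Theorem 3.3 of [3] asserts that, with probability at least $1-\delta$,

$$R(\widehat g)-R(g^*)\le16L_\ell\mathfrak R_{n_p,p_p}(\mathcal G)+8L_\ell\mathfrak R_{n_u,p}(\mathcal G)+2C'_\delta\chi_{n_p,n_u}+2\pi'C_\ell\Delta. \tag{2}$$

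Its proof relies on two conditions that deserve to be stated.

**First, $\alpha\ge\beta$.** The proof of [3, Lemma 3.1] applies McDiarmid's inequality at the deviation $(1-\pi)(\alpha-\beta)$, which must be non-negative.

**Second, $g^*$ competes in the minimization.** The theorem defines $\widehat g$ as a minimizer over $\mathcal G$, but it also refers to a training problem with the equality constraint

$$\widehat N(g)=(1-\pi)\widehat R_p^+(g). \tag{3}$$

The proof uses $\widehat R_{\text{DC-PU}}(\widehat g)\le\widehat R_{\text{DC-PU}}(g^*)$. This is justified when the minimum is over all of $\mathcal G$, or when Eq.(3) is imposed and $g^*$ satisfies it. Our theorem covers both cases.

## 3 Bounding the Estimation Error without the Bias

This section presents the idea and the results. The proofs are given in Appendix A.

### 3.1 Clipping toward the True Risk

When $\alpha\ge\beta$, the assumptions give

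$$\omega\le(1-\pi)\beta\le(1-\pi)\alpha\le N(g).$$

Whenever clipping occurs, we therefore have $\widehat N(g)<\omega\le N(g)$, so replacing $\widehat N(g)$ by $\omega$ reduces the error. The probability of clipping is irrelevant, and so is the way $\omega$ varies with the data.

### 3.2 Theoretical Analysis

We state the result for all $\alpha$ and $\beta$, since this takes no additional work.

**Theorem 3.1.** *Under the assumptions of Sec 2.1, let $\omega\le(1-\pi)\beta$ be any floor, possibly depending on the classifier and the data. Put $\eta=(1-\pi)\max\{\beta-\alpha,0\}$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, all $g,h\in\mathcal G$ with $\widehat R_{\text{DC-PU}}(g)\le\widehat R_{\text{DC-PU}}(h)$ satisfy*

$$R(g)-R(h)\le16\pi L_\ell\mathfrak R_{n_p,p_p}(\mathcal G)+8L_\ell\mathfrak R_{n_u,p}(\mathcal G)+2C'_\delta\chi_{n_p,n_u}+\eta. \tag{4}$$

*In particular, if $\alpha\ge\beta$, then Eq.(2) holds, even with its first term multiplied by $\pi$ and its last term deleted.*

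If the complexities are $\mathcal O(1/\sqrt{n_p})$ and $\mathcal O(1/\sqrt{n_u})$, Theorem 3.1 recovers the convergence rate of [3]. If Eq.(3) is imposed, it compares the constrained minimizer with every feasible classifier.

The proof uses $\alpha$ and $\beta$ only to obtain $\omega\le N(g)+\eta$. For nnPU this holds with $\eta=0$, because $N(g)\ge0$. Hence the same lines prove [2, Theorem 4] without its exponential term and without its assumption that $\inf_g R_n^-(g)>0$.

The next result shows that the conditions of Sec 2.2 are not artifacts of either proof.

**Proposition 3.2.** *Let $\omega=(1-\pi)\widehat R_p^+(g)$. Under the assumptions of Sec 2.1, the guarantee in Eq.(2) can fail in each of the following cases:*

*(a) $\alpha<\beta$, and $\widehat g$ is the minimizer over $\mathcal G$;*

*(b) $\alpha>\beta$, and $\widehat g$ is the minimizer subject to Eq.(3), while $g^*$ is unconstrained. This is so even if samples with no feasible classifier are not counted as failures.*

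## 4 Related Works

Niu et al. [4] bound the estimation error of unbiased PU learning, where standard tools for sample means apply directly. The closest predecessor of [3] is Kiryo et al. [2], who identify the maximum as the obstacle to that argument. They overcome it by bounding the bias and applying the Lipschitz property of the maximum after symmetrization. Our split into three partial risks and our use of closure under negation come from their work. Lu et al. [5] extend their analysis to more general corrections, and recent treatments of corrected risks also proceed through the bias [6, 7].

The fact that clipping to an interval containing the target cannot increase the error is folklore. In PU learning, Kumagai et al. [8, Appendix A.2] use it for a false positive rate estimate clipped to $[0,1]$. Similarly, [9] uses the Lipschitz property of the absolute value to carry a Rademacher bound over to a corrected risk. Our contribution is to observe that the assumptions of DC-PU place its random floor below the target, so that this elementary fact replaces every step of the proof specific to the clipped estimator.

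## 5 Comparing with Existing Proofs

The only earlier proof of Eq.(2) known to us is that of [3], which adapts [2]. Table 1 lists the steps on which it depends. Our proof needs no tool beyond those already used there.

Table 1: Steps in the proofs of Eq.(2).

| Step | Li et al. [3] | This paper |
|---|---|---|
| Probability of clipping | Partition of samples and McDiarmid's inequality | Not needed |
| Bias | Integration over the clipping event | Not needed |
| Treatment of the maximum | Ghost sample with two random floors | Scalar inequality, Eq.(6) |
| Concentration | McDiarmid's inequality for the clipped process | McDiarmid's inequality for sample-mean deviations |
| Complexity terms | Deferred to the proof of [2, Lemma 5] | Textbook bound, Eq.(5) |

The bias calculation in [3] also substitutes $\widehat R_p^-=C_\ell-\widehat R_p^+$, which presumes a symmetric loss. Our argument needs no such symmetry.

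## 6 Conclusion

We have proved the estimation error bound for DC-PU by comparing the clipped estimate with the true risk on each sample. This removes the clipping probability, the bias analysis, and the symmetrization of a nonlinear estimator. The resulting bound is stronger than the original and applies equally to nnPU.

## A Proof of Theorems

We use two textbook facts, neither of which involves clipping or PU learning.

**McDiarmid's inequality** [10]. Let $Z$ be a function of independent variables that changes by at most $c_i$ when the $i$-th variable is replaced. Then, with probability at least $1-\delta$,

$$Z\le\mathbb EZ+\sqrt{\tfrac12\ln(1/\delta)\textstyle\sum_ic_i^2}.$$

**Rademacher bound.** Let $\mathcal G$ be as in Sec 2.1, let $\phi$ be $L$-Lipschitz on $[-C_g,C_g]$, and let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. from $q$. Then

$$\mathbb E\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i}\phi(g(\mathbf x_i))-\mathbb E_q\phi(g(\mathbf x))\Big|\le4L\,\mathfrak R_{n,q}(\mathcal G). \tag{5}$$

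To check the constant, note that subtracting $\phi(0)$ from $\phi$ leaves the left side unchanged, so we may assume $\phi(0)=0$. Symmetrization [11, Lemma 2.3.1] and then contraction [12, Theorem 4.12] bound the left side by

$$2\,\mathbb E\sup_{g}\Big|\frac1n\sum_i\sigma_i\phi(g(\mathbf x_i))\Big|\le4L\,\mathbb E\sup_{g}\Big|\frac1n\sum_i\sigma_ig(\mathbf x_i)\Big|.$$

The last absolute value can be dropped because $\mathcal G=-\mathcal G$.

### A.1 Proof of Theorem 3.1

*Proof.* For every $g\in\mathcal G$ we have $\omega\le(1-\pi)\beta\le(1-\pi)\alpha+\eta\le N(g)+\eta$. Thus $\max\{\omega,\widehat N(g)\}$ lies between $\widehat N(g)$ and $\max\{N(g),\widehat N(g)\}+\eta$, which gives

$$-|\widehat N(g)-N(g)|\ \le\ \max\{\omega,\widehat N(g)\}-N(g)\ \le\ |\widehat N(g)-N(g)|+\eta. \tag{6}$$

Define

$$Z=\pi\sup_{\mathcal G}|\widehat R_p^+-R_p^+|+\pi\sup_{\mathcal G}|\widehat R_p^--R_p^-|+\sup_{\mathcal G}|\widehat R_u^--R_u^-|.$$

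By Eqs.(1), (6) and the triangle inequality, $-Z\le\widehat R_{\text{DC-PU}}-R\le Z+\eta$ on $\mathcal G$. For $g,h$ as in the theorem, it follows that

$$R(g)\le\widehat R_{\text{DC-PU}}(g)+Z\le\widehat R_{\text{DC-PU}}(h)+Z\le R(h)+2Z+\eta. \tag{7}$$

Replacing one positive example changes $Z$ by at most $2\pi C_\ell/n_p$, and replacing one unlabeled example changes it by at most $C_\ell/n_u$. The squares of these bounds, over all examples, sum to $C_\ell^2(4\pi^2/n_p+1/n_u)\le C_\ell^2\chi_{n_p,n_u}^2$. Apply McDiarmid's inequality to $Z$ and Eq.(5) to each of its three terms. With probability at least $1-\delta$,

$$Z\le\mathbb EZ+C'_\delta\chi_{n_p,n_u}\le8\pi L_\ell\mathfrak R_{n_p,p_p}(\mathcal G)+4L_\ell\mathfrak R_{n_u,p}(\mathcal G)+C'_\delta\chi_{n_p,n_u}.$$

Substituting into Eq.(7) proves Eq.(4). If $\alpha\ge\beta$, then $\eta=0$, and the choice $(g,h)=(\widehat g,g^*)$ gives the last claim. □

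### A.2 Proof of Proposition 3.2

*Proof.* Both examples use finite classes. For these, $\mathfrak R_{n,q}(\mathcal G)\le|\mathcal G|C_g/\sqrt n$, as follows by bounding the supremum by a sum of absolute values and applying the Cauchy–Schwarz inequality.

(a) Take $\pi<1/2$, the sigmoid loss $\ell(t,y)=1/(1+e^{ty})$, and the class of two constant classifiers $g_\pm\equiv\pm\ln3$. The pair $(R_p^+,R_n^-)$ equals $(1/4,3/4)$ at $g_+$ and $(3/4,1/4)$ at $g_-$. All sample means equal their expectations, so the assumptions hold with $\alpha=1/4$ and $\beta=3/4$. On every sample,

$$\widehat R_{\text{DC-PU}}(g_+)=R(g_+)=\tfrac34-\tfrac\pi2,\qquad \widehat R_{\text{DC-PU}}(g_-)=\tfrac34,\qquad R(g_-)=\tfrac14+\tfrac\pi2.$$

Hence $\widehat g=g_+$, $g^*=g_-$, and the estimation error is $1/2-\pi>0$. However, for fixed $\delta$, the right side of Eq.(2) tends to zero as $n_p,n_u\to\infty$.

(b) Take $\pi=1/2$, with $p_p$ and $p_n$ concentrated at distinct points $a$ and $b$. Let $\ell(t,-1)=\min\{|t|,1\}$ and $\ell(t,+1)=1-\ell(t,-1)$, so that $C_\ell=L_\ell=1$. For an integer $m\ge6$, put $n_p=n_u=n=2m^3$ and $v=1/4+1/(m+2)$. Let $\mathcal G=\{\pm g_1,\pm g_2\}$, where

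$$g_1(a)=3/4,\qquad g_2(a)=1,\qquad g_1(b)=g_2(b)=v.$$

The assumptions hold with $\alpha=v>\beta=1/4$, and $R(\pm g_1)-R(\pm g_2)=1/8$.

Let $\widehat q$ be the fraction of unlabeled examples equal to $b$. For a classifier with $|g(a)|=s$, we have $\widehat N(g)=s/2-\widehat q(s-v)$ and $\widehat R_p^+(g)=1-s$. Thus Eq.(3) reads $\widehat q(s-v)=s-1/2$. This means $\widehat q=1/2+1/m\le2/3$ for $\pm g_1$, and $\widehat q=1/(2-2v)>2/3$ for $\pm g_2$.

On the event $E=\{\widehat q=1/2+1/m\}$, the feasible set is therefore $\{\pm g_1\}$ and the estimation error is $1/8$. By Stirling's formula,

$$\mathbb P(E)=2^{-n}\binom{n}{m^3+2m^2}=e^{-o(n)}\qquad(m\to\infty).$$

Choose $\delta=\mathbb P(E)/2$. Then $C'_\delta\chi_{n_p,n_u}\to0$, the complexity terms tend to zero, and $\Delta=\exp\big(-2n/(5(m+2)^2)\big)\to0$. For large $m$, Eq.(2) thus fails on $E$, which has probability $2\delta>\delta$. □

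## B Limitations

The condition $\alpha\ge\beta$ behind Eq.(2) is restrictive. For the sigmoid loss, $\ell(t,y)+\ell(-t,y)=1$, so closure under negation forces $\alpha\le1/2\le\beta$. Theorem 3.1 still applies when $\alpha<\beta$, but it does not then give consistency, which can fail by Proposition 3.2(a). In that example the error is $1/2-\pi$ and $\eta=(1-\pi)/2$. Letting $\pi\to0$ shows that the coefficient of $\eta$ in Eq.(4) cannot be replaced by an absolute constant below one. Like Eq.(2), our bound concerns minimizers of the empirical objective and does not address the convergence of stochastic training.
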